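# An Iterated-Logarithm Hierarchy for Partial Information Transmission in Russian Cards Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players $A$, $B$ and an eavesdropper $C$ receive $a$, $b$ and $c$ cards from a deck of $n=a+b+c+r$ cards, and $A$ makes one deterministic public announcement. How long must it be if $B$ is always to learn at least $k$ of her cards?

Let $a,c,r,k$ be fixed, with $d=c+r\ge1$ and $j=\lfloor (a-k)/d\rfloor$, and let $n\to\infty$. We show that the optimal length is $\min\{k,d\}\log n+O(1)$ bits if $j=0$, and $(1+o(1))\log^{(j+1)}n$ bits if $j\ge1$, where $\log^{(i)}$ is the $i$-fold binary logarithm. If $j\ge1$, this length is attained while leaving $C$'s probability that $A$ holds any given card almost unchanged. If $j=0$ and $d\le a-2$, it is attained without $C$ learning any card. When the whole deck is dealt, no safe announcement exists in the remaining cases. If $B$ may also speak, the optimum without a safety requirement is $\log^{(j+2)}n+O(1)$ bits, and it is attained safely when $d\le a-2$.

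## 1 Introduction

A deal of cards gives the players correlated private inputs. Winkler [21], and later Fischer and Wright [9], used this correlation to communicate secretly in front of a computationally unbounded eavesdropper. In the *Russian cards problem* [5] the secret is the deal itself. Players $A,B,C$ hold $a,b,c$ cards, and $r$ further cards are not dealt. Player $A$ must inform $B$ of her hand by a public announcement that is *safe*: $C$ must remain unable to decide, for any card outside her own hand, whether $A$ holds it.

For $r=0$, Albert et al. [1] showed that this is impossible if $c\ge a-1$. Swanson and Stinson [20] related the least number of messages to large sets of designs.

Rajsbaum [18] views a deterministic protocol as a coloring of a Johnson graph, and studies two extreme goals. An *informative* protocol gives $B$ the entire hand. For fixed $d=c+r$ it takes $\Theta(\log n)$ bits. A *minimally informative* protocol only has to rule out one hand, and for some signatures a single bit suffices. When $d=1$ it tells $B$ one card of $A$. When $d>1$ it need not tell him any card.

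We ask what happens between these extremes: **how many bits does it take for $B$ to learn $k$ of the cards of $A$?** As far as we know, this question has not been studied. Related work, including the origin of the techniques we use, is discussed in Appendix A.

*The new approach.* Call a protocol *$k$-informative* if it always lets $B$ name $k$ cards of $A$. Fix $a,c,r,k$ with $d\ge1$, and let the deck grow. The answer is governed by
$$j=\left\lfloor \frac{a-k}{d}\right\rfloor .$$
We show in Theorem 1 that the optimal number of messages is $\Theta(n^{\min\{k,d\}})$ if $j=0$. If $j\ge1$, it lies between
$$\Omega\!\left(\frac{\log^{(j)}n}{\log^{(j+1)}n}\right)\qquad\text{and}\qquad O\big(\log^{(j)}n\big).$$
This determines the number of bits up to a factor $1+o(1)$. Each time $B$ gives up $d$ cards, one more logarithm is applied to the cost. By Theorem 4, allowing $B$ to speak applies exactly one further logarithm. For instance, the signature $(7,b,2)$ with $r=0$ has the following leading terms, all attained by safe protocols.

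| Cards that $B$ must learn | 7 or 6 | 5 or 4 | 3 or 2 | 1 |
|---|---|---|---|---|
| Bits, one announcement | $2\log n$ | $\log^{(2)}n$ | $\log^{(3)}n$ | $\log^{(4)}n$ |
| Bits, with interaction | $\log^{(2)}n$ | $\log^{(3)}n$ | $\log^{(4)}n$ | $\log^{(5)}n$ |

The lower bound for $j\geq1$ is a reduction to Ramsey's theorem. The main difficulty is the upper bound when $d\ge2$ and $j\ge2$. What $B$ knows is the intersection of *all* the hands he considers possible, so we must control whole families of hands and not only pairs. We represent the cards by binary vectors and replace a hand by the set of its pivot columns under Gaussian elimination. This produces an instance of the same problem on a deck of $O(\log n)$ cards. A dimension count shows that the reduction costs $B$ at most $d$ cards (Lemma 8), which is exactly what the lower bound permits.

Theorem 2 deals with the eavesdropper. If $j\ge1$, then $O(\log^{(j)}n)$ messages still suffice when $C$'s probability that $A$ holds any given card may change only by a factor $1\pm\varepsilon$. If $j=0$ and $d\le a-2$, ordinary safety costs a constant factor. For $r=0$, safety is impossible in all other cases. In particular, when $r=0$ and $c=a-1\geq1$, player $B$ can safely learn one card from a large deck, but not two.

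We also find the order of the number of messages for the safe minimally informative problem of [18], for fixed $a\ge3$, $c$ and $r$ (Corollary 1). Finally, the hierarchy persists when $a$ grows, provided that $d$ and $a-k$ stay fixed (Theorem 3).

**Organization.** Section 2 defines the problem, and Section 3 restates it in terms of colorings. Section 4 contains the lower bounds and Section 5 the pivot protocol. Safety is treated in Section 6, large hands in Section 7, and interaction in Section 8. Section 9 concludes. Related work is in Appendix A, and two remaining cases of the security proofs are in Appendix B.

## 2 Secure partial information transmission

### 2.1 Deals

The deck is $D=[n]=\{1,\dots,n\}$, where $n=a+b+c+r$ and $a,b\ge1$. We assume throughout that $d=c+r\ge1$ and $1\le k\le a$, and we write
$$u=a-k,\qquad j=\lfloor u/d\rfloor .$$
The family of $s$-subsets of $Y$ is $\mathscr P_s(Y)$. Unless we say otherwise, a *hand* is a member of $\mathscr P_a(D)$.

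In a deal, $H$ is the hand of $A$, $Z$ is the set of cards of $C$, and $X$ is the set of cards that $B$ does not hold. Thus $B$ knows $X$, we have $H\cup Z\subseteq X$, and $|X|=a+d$.

Logarithms are binary. To cover small $n$ as well, we put $L_0(n)=n$ and $L_{i+1}(n)=\max\{1,\log L_i(n)\}$, and we abbreviate $L_i(n)$ to $L_i$. Except in Lemma 10 and Section 7, asymptotic notation refers to fixed $a,c,r,k,\varepsilon$ and $n\to\infty$.

### 2.2 Informative and safe protocols

A *protocol* is a publicly known function $P:\mathscr P_a(D)\to\mathcal M$. Player $A$ announces $P(H)$.

**Definition 1 ($k$-informative).** A protocol is *$k$-informative* if there is a decision function $\delta_B$ such that, in every deal, $\delta_B(X,P(H))$ is a $k$-subset of $H$.

The informative protocols of [18] are the case $k=a$. A message $M$ is *possible* for $Z$ if it is sent on some hand disjoint from $Z$.

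**Definition 2 (Safety).** A protocol is *safe* if, for every $Z$, every $M$ possible for $Z$ and every $y\notin Z$, there are two hands disjoint from $Z$ with message $M$, one containing $y$ and one not. It is *$\varepsilon$-secure* if, for all such $Z,M,y$ and a uniformly random deal,
$$\left|\frac{\Pr[y\in H\mid Z,M]}{\Pr[y\in H\mid Z]}-1\right|<\varepsilon .$$

The first notion is that of [18]. The second is the $\varepsilon$-strong security of [14]. Since $\Pr[y\in H\mid Z]=a/(n-c)$, it implies safety when $\varepsilon\le1$ and $n-c\ge2a$.

**Lemma 1.** *Put $\varphi(y)=\Pr[M\mid Z,\ y\in H]$ for $y\notin Z$. If $\max\varphi<(1+\varepsilon)\min\varphi$ for every $Z$ and every $M$ possible for $Z$, then the protocol is $\varepsilon$-secure.*

*Proof.* By Bayes' rule, the ratio in Definition 2 is $\varphi(y)/\Pr[M\mid Z]$. Since $\sum_y\Pr[M,\ y\in H\mid Z]=a\Pr[M\mid Z]$, the denominator is the average of $\varphi$. ∎

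## 3 Protocol as vertex coloring

Following [18], we regard messages as colors of hands. All families below are nonempty.

### 3.1 Excess and loose ranks

The *excess* of a family $F$ of $s$-sets is $e(F)=|\bigcup F|-s$. A coloring of the hands is *$(k,d)$-good* if every monochromatic family of excess at most $d$ has at least $k$ common cards.

**Lemma 2 (Informative characterization).** *A protocol is $k$-informative if and only if it is $(k,d)$-good.*

*Proof.* After hearing $M$, player $B$ considers possible the hands of color $M$ inside $X$. He can name $k$ cards exactly when this family has $k$ common cards. The family has excess at most $d$, and every monochromatic family of excess at most $d$ is contained in one of this form. ∎

Write $Y_1<\dots<Y_s$ for the elements of an $s$-set $Y$ of integers. A rank $p\in[s]$ is *fixed* in $F$ if $Y_p$ is the same for all $Y\in F$. Otherwise it is *loose*. Let $\ell(F)$ be the number of loose ranks. Clearly
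$$\Big|\bigcap F\Big|\ge s-\ell(F).\tag{1}$$

A family of hands is *transversal* if its union can be split into $a$ piles so that each hand has one card in each pile. At most $e(F)$ of the piles contain more than one card. Hence
$$\Big|\bigcap F\Big|\ge a-e(F)\quad\text{for transversal }F.\tag{2}$$

### 3.2 Chromatic numbers

Let $\chi_k$ be the least number of messages of a $k$-informative protocol. Let $\chi_k^{sf}$ be the same minimum over safe protocols, or $\infty$ if there is none. We have
$$\chi_k\le n^k\qquad\text{and}\qquad\chi_k\le(2n)^d.\tag{3}$$
For the first bound, $A$ announces her $k$ smallest cards. For the second, if $d<a$, we use the informative protocol with at most $(2n)^d$ messages from [18, Section 8], which is based on [12]. If $d\ge a$, she announces her hand.

## 4 Lower bounds

### 4.1 The Ramsey bound

Let $R_t(s;q)$ be the least $N$ such that every $q$-coloring of $\mathscr P_t([N])$ has a *monochromatic $s$-set*, that is, one whose $t$-subsets all have the same color. Put $\mathrm{tw}_1(x)=x$ and $\mathrm{tw}_{i+1}(x)=2^{\mathrm{tw}_i(x)}$. Erdős and Rado [8] (see [2, Theorem 5]) proved that, for fixed $s>t\ge2$,
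$$R_t(s;q)\le\mathrm{tw}_t\big(O(q\log q)\big).\tag{4}$$
Also, $R_1(2;q)=q+1$.

**Lemma 3.** *For every signature and every $k$,*
$$\lfloor (n-k+1)/d\rfloor<R_{j+1}(j+2;\chi_k).$$

*Proof.* Put $t=j+1$ and $N=\lfloor(n-k+1)/d\rfloor$. Since $t\le u+1\le td$, we can write
$$u+1=w_1+\dots+w_t,\qquad d\ge w_1\ge\dots\ge w_t\ge1 .$$
Set aside a set $K$ of $k-1$ cards, and take $N$ disjoint blocks of $d$ cards outside $K$. Let $V_i(w)$ consist of the $w$ smallest cards of block $i$. To the $t$-set $\{i_1<\dots<i_t\}\subseteq[N]$ associate the hand
$$K\cup V_{i_1}(w_1)\cup\dots\cup V_{i_t}(w_t).$$
Color the $t$-set with the message that an optimal protocol sends on this hand.

Suppose that $\{i_1<\dots<i_{t+1}\}$ is monochromatic, and let $F$ consist of the $t+1$ associated hands. In a $t$-subset containing it, $i_s$ has rank $s$ or $s-1$. So $\bigcup F$ has $w_1$ cards of block $i_1$, and $w_{s-1}$ cards of block $i_s$ for each $s\ge2$. Therefore $e(F)=w_1\le d$. But every block is missed by some hand of $F$, so $\bigcap F=K$. This contradicts Lemma 2. ∎

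### 4.2 The polynomial bound

We use the following theorem of Frankl and Füredi [10]. Fix integers $l,l'\ge0$ with $l+l'<a$. If any two members of a family of $a$-subsets of $[n]$ share either fewer than $l$ or at least $a-l'$ elements, then the family has $O(n^{\max\{l,l'\}})$ members.

**Lemma 4.** *If $j=0$, then $\chi_k=\Omega(n^{\min\{k,d\}})$.*

*Proof.* By Lemma 2, two hands of the same color that share at least $a-d$ cards share at least $k$ cards.

If $d<a$, apply the theorem with $l=a-d$ and $l'=u<d$. Each color class has $O(n^{a-\min\{k,d\}})$ hands. If $d\ge a$, every hand of a class shares $k$ cards with a fixed hand of that class. The class then has $O(n^{a-k})$ hands, and $k=\min\{k,d\}$. In both cases the classes must cover $\binom na$ hands. ∎

### 4.3 An obstruction to safety

The next lemma adapts the impossibility result of [1] to partial information.

**Lemma 5.** *If $c\ge a-1$ and there is a safe $k$-informative protocol, then $k=1$ and $d=a-1$.*

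*Proof.* Take a hand $H$ and let $M$ be its message. Suppose that $M$ is possible for $Z$, and let $y\notin Z$. By safety, some hand of color $M$ avoids $Z\cup\{y\}$. So $M$ remains possible when any card of $Z$ is exchanged for $y$. By repeated exchanges, $M$ is possible for every $c$-set.

Now choose $y\in H$ and a $c$-set $Z\supseteq H\setminus\{y\}$ with $y\notin Z$. Safety gives hands $H',H''$ of color $M$ with $H\cap H'=\{y\}$ and $H\cap H''=\emptyset$. The family $\{H,H'\}$ has excess $a-1\le d$, so $k=1$. The family $\{H,H''\}$ has excess $a$ and no common card, so $d<a$. ∎

## 5 The pivot protocol

We first treat $j=1$ by hashing, and then show how to pass from $j-1$ to $j$.

### 5.1 Sorting maps

A map $h:[m]\to[s]$ *sorts* an $s$-set $Y$ if $h(Y_p)=p$ for all $p$. The following is a standard form of perfect hashing [11].

**Lemma 6.** *For fixed $s$, there is a list of $O(L_1(m))$ maps such that each $s$-subset of $[m]$ is sorted by one of them.*

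*Proof.* A random map sorts a given set with probability $s^{-s}$. With $T>s^{s+1}\ln m$ independent maps, the expected number of sets sorted by none is at most $m^s\exp(-Ts^{-s})<1$. ∎

### 5.2 Pivots

Let $n,s\ge2$ and $m=\lceil s\log n\rceil$. Assign to the cards vectors in $\mathbb F_2^m$ so that any $s$ or fewer of them are linearly independent. This can be done one card at a time. A new vector must avoid the sums of at most $s-1$ earlier ones, and there are at most $n^{s-1}<2^m$ such sums. Let $f_i(x)$ be the $i$-th coordinate of the vector of card $x$.

Let $Y\subseteq D$ with $1\le|Y|\le s$. Call $i\in[m]$ a *pivot* of $Y$ if the restriction $f_i|_Y$ is not in the span of
$$\mathbf 1,\ f_1|_Y,\ \dots,\ f_{i-1}|_Y ,$$
where $\mathbf1\in\mathbb F_2^Y$ is the all-one vector. Let $\Delta(Y)$ be the set of pivots. The *pivot matrix* $\Gamma(Y)$ has $(p,t)$-entry $f_{\Delta(Y)_t}(Y_p)$. Its rows and columns are indexed by ranks, so it records neither the cards nor the pivots themselves.

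**Lemma 7.** *The columns of $\Gamma(Y)$, together with $\mathbf1$, form a basis of $\mathbb F_2^{|Y|}$. In particular, $|\Delta(Y)|=|Y|-1$. If $Y\subseteq Y'$ and $|Y'|\le s$, then $\Delta(Y)\subseteq\Delta(Y')$.*

*Proof.* The vectors of the cards of $Y$ are independent, so the restrictions $f_i|_Y$ span $\mathbb F_2^Y$. The pivots extend $\mathbf1$ greedily to a basis. For the last claim, a linear relation that holds on $Y'$ also holds on $Y$. So a non-pivot of $Y'$ is a non-pivot of $Y$. ∎

Take $s=a+d$. Without communicating, $A$ can compute $\Delta(H)$ and $B$ can compute $\Delta(X)$. The second set contains the first and has $d$ more elements. The players thus have a new instance of their problem, on a deck of $O(\log n)$ cards. The key lemma bounds what is lost on returning to the original deck.

**Lemma 8 (Stepping up).** *Let $F$ be a family of $a$-sets, $a\ge2$, with $|\bigcup F|\le s$. Suppose that all its members have the same pivot matrix $\Gamma$, and put $F'=\{\Delta(H):H\in F\}$. Then*
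$$e(F')\le e(F)\qquad\text{and}\qquad \ell(F)\le\ell(F')+e(F).$$

*Proof.* By Lemma 7, the members of $F'$ are $(a-1)$-subsets of $\Delta(\bigcup F)$, which has $a-1+e(F)$ elements. This proves the first inequality.

Let $S\subseteq[a-1]$ be the set of fixed ranks of $F'$. For $t\in S$, let $i_t$ be the pivot of rank $t$, which is common to all members of $F$. Give each card the label
$$g(x)=\big(f_{i_t}(x)\big)_{t\in S}.$$
For every $H\in F$, the label $g(H_p)$ is row $p$ of $\Gamma$ restricted to the columns in $S$. It therefore depends only on $p$. Partition the ranks $1,\dots,a$ into groups $G_1,\dots,G_\nu$ according to this label.

The vector $\mathbf1$ and the columns in $S$ are constant on each group, and they are independent by Lemma 7. The vectors that are constant on each group form a space of dimension $\nu$. Hence $\nu\ge|S|+1=a-\ell(F')$, that is,
$$\sum_{i=1}^{\nu}(|G_i|-1)\le\ell(F').\tag{5}$$

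Let $W_i=\{H_p:H\in F,\ p\in G_i\}$. Cards from different sets $W_i$ have different labels, so these sets partition $\bigcup F$. The numbers $|W_i|-|G_i|$ are nonnegative and sum to $e(F)$. Thus at most $e(F)$ of them are positive.

If $|W_i|=|G_i|$, then every hand of $F$ has exactly the cards of $W_i$, in increasing order, at the ranks in $G_i$. All these ranks are then fixed. So the loose ranks lie in at most $e(F)$ groups. By (5), those groups contain at most $e(F)+\ell(F')$ ranks. ∎

### 5.3 The pivot protocol is $k$-informative

**Lemma 9.** *Fix $a\ge i\ge1$ and $d\ge1$. For every $n\geq a$ there is a coloring $P_i$ of $\mathscr P_a([n])$ with $O(L_i(n))$ colors such that every monochromatic family $F$ with $e(F)\le d$ satisfies*
$$\ell(F)\le i\cdot e(F).$$

*Proof.* We use induction on $i$. Let $P_1(H)$ be the first map from Lemma 6 that sorts $H$. In a monochromatic family, the sets of cards that occur at different ranks are disjoint. Each loose rank thus contributes at least $1$ to the excess.

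For $i\ge2$, take $s=a+d$ in Section 5.2 and define
$$P_i(H)=\big(\Gamma(H),\ P_{i-1}(\Delta(H))\big),$$
where $P_{i-1}$ colors the $(a-1)$-subsets of $[m]$. The number of colors is $2^{a(a-1)}\cdot O(L_{i-1}(m))=O(L_i(n))$.

Let $F$ be monochromatic with $e(F)\le d$. Then $F'$ is monochromatic for $P_{i-1}$. Lemma 8 and the induction hypothesis give
$$\ell(F)\le(i-1)e(F')+e(F)\le i\cdot e(F).\qquad∎$$

Together with Section 4, this gives the hierarchy.

**Theorem 1 (Hierarchy).** *Fix $a,c,r,k$ with $d=c+r\geq1$ and $1\le k\le a$. Let $j=\lfloor(a-k)/d\rfloor$ and $n\to\infty$.*

1. *If $j=0$, then $\chi_k=\Theta(n^{\min\{k,d\}})$.*
2. *If $j\ge1$, then $\Omega(L_j/L_{j+1})\le\chi_k\le O(L_j)$. In particular, $\log\chi_k=(1+o(1))L_{j+1}$.*

*Proof.* Part 1 follows from (3) and Lemma 4. For part 2, Lemma 3 and (4) give $L_j=O(\chi_k\log\chi_k)$, and hence the lower bound. The coloring $P_j$ of Lemma 9 leaves at most $jd\le a-k$ ranks loose in any monochromatic family of excess at most $d$. By (1), it is $(k,d)$-good. ∎

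*Remark (Ramsey form).* Fix $1\le d<a$ and put $h=\lceil a/d\rceil$. Consider the least $n$ for which every $q$-coloring of $\mathscr P_a([n])$ has a monochromatic family on at most $a+d$ points with empty intersection. By Theorem 1 with $k=1$, this number lies between $\mathrm{tw}_h(\Omega(q))$ and $\mathrm{tw}_h(O(q\log q))$.

## 6 Safe partial information transmission

The protocols above need not be safe. We repair them by giving each color to additional hands, called *decoys*. A decoy shares at most one card with any original hand of its color. If $d\le a-2$, then any two hands inside $X$ share at least two cards, so $B$ never confuses the two kinds.

### 6.1 Sparse decoys give safety

**Lemma 10.** *For each $d$ there is a constant $\kappa$ such that, whenever $a\ge d+2$ and $n\ge a^\kappa$, we have $\chi_k^{sf}\le(a+1)\chi_k$ for all $k$.*

*Proof.* Let $P$ be $k$-informative with $q=\chi_k\le(2n)^d$ messages. All estimates below hold once $\kappa$ is large enough in terms of $d$.

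Split the deck into parts $D_0,\dots,D_a$ of size at least $n/(2a)$. Give $H$ the provisional color $(P(H),i)$, where $D_i$ is the first part that $H$ misses. For each of the $(a+1)q$ pairs $\mu=(M,i)$, we construct a family $E_\mu$ of hands. These families will be pairwise disjoint and will have three properties:

1. Each hand of $E_\mu$ has at least $a-1$ cards in $D_i$.
2. Two hands of $E_\mu$ share at most one card.
3. Each card lies in at least $c+2$ hands of $E_\mu$.

For each $\mu$ and each card $y$ in turn, we add $c+2$ hands to $E_\mu$, one at a time. Each consists of $y$ and $a-1$ further cards from $D_i$. Each further card must currently lie in fewer than $\sqrt n$ hands of $E_\mu$. So no card ever lies in more than $\sqrt n+c+3\le2\sqrt n$ hands of $E_\mu$. Since $|E_\mu|\le(c+2)n\le an$, this requirement excludes at most $a^2\sqrt n$ cards.

Choose the further cards one by one. To keep property 2, exclude also the cards already chosen (including $y$) and all cards that share a hand of $E_\mu$ with them. In total at most $3a^2\sqrt n\le n/(4a)$ cards are excluded at each choice. The number of hands available is therefore at least
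$$\frac{(n/4a)^{a-1}}{(a-1)!}\ge\Big(\frac n{4a^2}\Big)^{d+1}>(a+1)(2n)^d\cdot2\sqrt n .$$
The last expression bounds the number of hands through $y$ already used in any of the families. So an unused hand is available, and the construction can be completed.

Recolor the hands of $E_\mu$ with $\mu$. By properties 1 and 2, such a hand shares at most one card with any other hand of its color. A monochromatic family of excess at most $d\le a-2$ is thus either a single hand or monochromatic for $P$. So the new protocol is $k$-informative.

Finally, let $y\notin Z$. By properties 2 and 3, some hand of $E_\mu$ through $y$ avoids $Z$. Likewise, for any card $y'\notin Z\cup\{y\}$, some hand of $E_\mu$ through $y'$ avoids $Z\cup\{y\}$. So the protocol is safe. ∎

### 6.2 Dense decoys give $\varepsilon$-security

Sparse decoys deny $C$ certainty, but she may still guess well. When $j\ge1$, inequality (2) allows whole transversal families to serve as decoys, and these can greatly outnumber the original hands. For use in Section 6.3, we state the lemma with a parameter $d'$ that need not equal $c+r$.

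**Lemma 11.** *Fix $a,c,r,k,d'$ and $\varepsilon>0$, with $1\le d'\le a-2$ and $k\le a-d'$. Let $P:\mathscr P_a(D)\to\mathbb Z_q$ be $(k,d')$-good, where $q\to\infty$ and $q=O(\log n)$. For large $n$, there is a $(k,d')$-good, $\varepsilon$-secure protocol with $O(q)$ messages.*

*Proof.* Let $\Pi$ be the set of partitions of $[a^2]$ into $a$ blocks of size $a$. Every $a$-subset $J$ of $[a^2]$ is a block of the same number $\lambda$ of them. Denote these by $\pi_J(z)$, for $z\in\mathbb Z_\lambda$. Put $\theta=a!/a^a$ and $T=\lceil2\theta^{-1}\ln q\rceil$.

Give each card $x$ a *type*
$$\big(\alpha(x),\rho(x),\beta(x),\gamma_1(x),\dots,\gamma_T(x)\big)\in\Sigma=[a^2]\times\mathbb Z_\lambda\times\mathbb Z_q\times[a]^T ,$$
using all types equally often, up to rounding. Note that $|\Sigma|=q^{O(1)}=o(n)$. Player $A$ follows the first rule that applies.

- **Rule 1.** If $\alpha$ is injective on $H$, with image $J$, she announces $\big(\pi_J(\sum_{x\in H}\rho(x)),\ \sum_{x\in H}\beta(x)\big)$.
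- **Rule 2.** If some $\gamma_t$ is injective on $H$, she announces the least such $t$.
- **Rule 3.** Otherwise she announces $(\pi,P(H))$, where $\pi$ is the first partition in $\Pi$ with at most one element of $\alpha(H)$ in each block.

There are at most $|\Pi|q+T=O(q)$ messages.

*The protocol is good.* Let $F$ be monochromatic with $e(F)\le d'$. Any two of its hands share at least $a-d'\ge2$ cards. If the message is an index $t$, then $F$ is transversal.

Suppose that the message is $(\pi,M)$. A Rule 1 hand with image $J$ and a Rule 3 hand $H$ share at most one card, because $|J\cap\alpha(H)|\le1$. Two Rule 1 hands with different images are disjoint. So there are two possibilities. Either $F$ consists of Rule 3 hands and is monochromatic for $P$, or it consists of Rule 1 hands with the same image and is transversal. By (2) and the assumption on $P$, we have $|\bigcap F|\ge k$ in every case.

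*The protocol is secure.* Condition on $Z$ and on $y\in H$, and draw the other $a-1$ cards of $H$ in order. At each draw, each type has $n/|\Sigma|+O(1)$ cards available. So each sequence of types has probability $(1+o(1))|\Sigma|^{-(a-1)}$, uniformly in $Z$ and $y$. Up to a factor $1+o(1)$, we may therefore treat these types as independent and uniform.

Then $\alpha$ is injective on $H$ with a constant probability $\sigma<1$, and each $\gamma_t$ is injective with probability $\theta$, whatever the type of $y$. Message $t$ has probability $(1-\sigma)(1-\theta)^{t-1}\theta$.

For Rule 1 to produce $(\pi,M)$, the image of $H$ must be the block of $\pi$ that contains $\alpha(y)$, and the two sums must take prescribed values. This has probability
$$\frac{(a-1)!}{a^{2(a-1)}}\cdot\frac1{\lambda q}.\tag{6}$$
Rule 3 is used with probability at most $(1-\theta)^T\le q^{-2}$, which is negligible compared with (6). So the probability of each message is independent of $y$, up to a factor $1+o(1)$. Lemma 1 completes the proof. ∎

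**Theorem 2 (Safe hierarchy).** *Under the assumptions of Theorem 1, the following hold.*

1. *If $j\ge1$, then for every fixed $\varepsilon>0$ and all large $n$ there is a $k$-informative, $\varepsilon$-secure protocol with $O(L_j)$ messages. In particular, $\log\chi_k^{sf}=(1+o(1))L_{j+1}$.*
2. *If $j=0$ and $d\le a-2$, then $\chi_k^{sf}=\Theta(n^{\min\{k,d\}})$.*
3. *If $j=0$ and $c\ge a-1$, then $\chi_k^{sf}=\infty$.*

*For $r=0$ these cases are exhaustive.*

*Proof.* In part 1 we have $k\le a-d$. If $d\le a-2$, apply Lemma 11 with $d'=d$ to the protocol of Theorem 1. Otherwise $d=a-1$ and $k=1$, which is Lemma 12 in Appendix B. Part 2 follows from Theorem 1 and Lemma 10. Part 3 follows from Lemma 5, since $k=1$ and $d=a-1$ would give $j=1$. ∎

### 6.3 Minimal information transmission

By the characterization in [18], a protocol is minimally informative if and only if it has no monochromatic $(a+d)$-set. Let $\chi_{min}^{sf}$ be the least number of messages of a safe protocol of this kind. Without safety this is a Ramsey problem, and Lemma 11 lets us import two results about it.

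- $R_2(3;q)\ge q^{\Omega(q)}$. This is a 2026 theorem of OpenAI; see [19].
- For $t\ge2$, a $q$-coloring of $\mathscr P_t([N])$ with no monochromatic $(t+1)$-set yields a $(2q+2t-4)$-coloring of $\mathscr P_{t+1}([2^N])$ with no monochromatic $(t+2)$-set [2, Section 3].

**Corollary 1.** *For fixed $a\ge3$ and fixed $c,r$ with $c+r\ge1$, we have $\chi_{min}^{sf}=\Theta(L_{a-1}/L_a)$ as $n\to\infty$.*

*Proof.* The lower bound is (4) with $t=a$ and $s=a+d$.

The first result above colors the pairs of $[N]$ with $O(\log N/\log\log N)$ colors and no monochromatic triangle. Applying the second result $a-2$ times colors $\mathscr P_a(D)$ with $O(L_{a-1}/L_a)$ colors and no monochromatic $(a+1)$-set. Having no such set is equivalent to being $(1,1)$-good. Lemma 11 with $k=d'=1$ makes the coloring safe and preserves this property. In particular, no $(a+d)$-set is monochromatic. ∎

Thus the lower bound in Theorem 1(2) has the correct order when $k=d=1$ and $a\ge3$.

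## 7 Partial transmission: the case of large hands

We now let $a$ vary, and require $B$ to learn all but a fixed number $u$ of the cards. The pivot matrices of the whole hand become too long to announce. Instead we apply Lemma 9 to short windows of the hand and compress the result.

**Theorem 3.** *Fix $d\ge1$ and $u\ge0$, and let $j=\lfloor u/d\rfloor$. For all $a>u$ and $b\ge1$,*
$$\log\chi_{a-u}=\Theta\big(\log a+L_{j+1}(n)\big),$$
*with constants depending only on $d$ and $u$. The same holds for $\chi^{sf}_{a-u}$ if $a\ge d+2$ and $n\ge a^\kappa$, with $\kappa$ as in Lemma 10.*

*Proof.* The second claim follows from the first and Lemma 10. Put $k=a-u$.

*Lower bound.* The hands of one color inside $X$ have $k$ common cards, so there are at most $\binom{u+d}{d}$ of them. Hence $\chi_k\ge\binom{a+d}{d}/\binom{u+d}{d}>1$. Since $\chi_k$ is an integer, this gives $\log\chi_k=\Omega(1+\log a)$, which suffices if $n<2a$. If $n\ge2a$, Lemma 3 and the Ramsey bounds preceding it also give $\log\chi_k=\Omega(L_{j+1})$.

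*Windows.* For $j=0$ the upper bound is (3), so let $j\ge1$. A *window* of $H$ is a set of its cards with consecutive ranks. For each $e\in[d]$, color the $(je+1)$-subsets of $D$ by Lemma 9 with $i=j$. Each of these colorings has at most $Q=O(L_j)$ colors. Let $\Lambda(H)$ list, by length and position, the colors of all windows of $H$ of these lengths.

We claim that $\ell(F)\le jd$ whenever $e(F)\le d$ and $\Lambda$ is constant on $F$. Split the loose ranks of $F$ into maximal intervals $I$, and put
$$W_I=\{H_p:H\in F,\ p\in I\},\qquad e_I=|W_I|-|I|.$$
The cards at the fixed ranks separate the sets $W_I$ from one another, so $\sum_Ie_I=e(F)$. Also $e_I\ge1$, because the ranks in $I$ are loose.

Suppose that $|I|\ge w$, where $w=je_I+1$. Let $G$ be the family of windows at the first $w$ ranks of $I$. Above such a window, its hand has $|I|-w$ more cards of $W_I$. So the window lies among the $w+e_I$ smallest cards of $W_I$, and $e(G)\le e_I$. As $G$ is monochromatic, Lemma 9 gives $\ell(G)\le je_I<w$. This is impossible, since all ranks of $G$ are loose. Therefore $|I|\le je_I$, and summing over $I$ proves the claim.

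*Compression.* Form a graph on the values of $\Lambda$. Join $\Lambda(H)$ and $\Lambda(H')$ when they are distinct and $|H\setminus H'|\le d$.

To bound the degree of a vertex, specify the ranks of $H\setminus H'$ in $H$ and the ranks of $H'\setminus H$ in $H'$. There are at most $(a+1)^{2d}$ choices. They determine which windows of $H'$ are also windows of $H$, and at which positions. Every other window of $H'$ contains a card of $H'\setminus H$ or has a card of $H\setminus H'$ between its ends. For each of the $d$ lengths, there are at most $2d(u+1)$ such windows. The degree is therefore at most
$$(a+1)^{2d}\,Q^{2d^2(u+1)}.$$

Color the graph properly by the greedy method, and let $A$ announce the color of $\Lambda(H)$. This takes $O(\log a+L_{j+1})$ bits. On a monochromatic family of excess at most $d$, the list $\Lambda$ must be constant. By the claim and (1), the protocol is $k$-informative. ∎

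## 8 Interactive transmission

We return to fixed $a$. Now $A$ and $B$ exchange public bits according to a deterministic protocol tree, and at the end $B$ names $k$ cards of $A$. Let $I_k$ be the least worst-case number of bits. The definition of $\varepsilon$-security and Lemma 1 apply unchanged, with the transcript in place of $M$.

**Theorem 4.** *Under the assumptions of Theorem 1, $I_k=L_{j+2}+O(1)$. If $d\le a-2$, then for every fixed $\varepsilon>0$ and all large $n$ this bound is attained by an $\varepsilon$-secure protocol.*

*Proof.* *Lower bound.* We use the simulation of Orlitsky [16]. A protocol tree of depth $I_k$ has fewer than $2^{I_k}$ inner nodes. In one announcement, $A$ can state the bit she would send at each of her nodes, and $B$ can then run the protocol alone. So $2^{I_k}\ge\log\chi_k$, which is $\Omega(L_{j+1})$ by Theorem 1.

*Upper bound.* Both players apply the pivot map $j$ times, each time on the current deck with $s=a+d$. By Lemma 7 they obtain sets $H^{(i)}\subseteq X^{(i)}$, for $0\le i\le j$, of sizes $a-i\geq1$ and $a+d-i$, in a deck of $O(L_i)$ cards.

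Player $B$ names a map $h$ from Lemma 6 that sorts $X^{(j)}$. The list has $O(L_{j+1})$ maps, so this takes $L_{j+2}+O(1)$ bits. Player $A$ answers with $h(H^{(j)})$ and the matrices $\Gamma(H^{(i)})$ for $i<j$. This takes $O(1)$ bits.

Let $F$ consist of the hands inside $X$ that give this answer. They all have the same $H^{(j)}$, since $h$ is injective on $X^{(j)}$. Applying Lemma 8 $j$ times gives $\ell(F)\le jd\le a-k$.

*Security.* Let $d\le a-2$. The case $j=0$ is Lemma 13 in Appendix B, so let $j\ge1$. Encode the message of $B$ above in $\mathbb Z_q$, where $q=\Theta(L_{j+1})$, and the answer of $A$ in $\mathbb Z_{q'}$, where $q'$ is constant. Use the types of Lemma 11, with one more coordinate $\beta'\in\mathbb Z_{q'}$.

Player $A$ first sends a bit saying whether Rule 2 is used. If it is, she announces $t$ and the protocol ends. Otherwise she announces only the partition $\pi$. Player $B$ now knows the rule, because $X$ cannot contain both a Rule 1 hand and a Rule 3 hand with the same $\pi$. Under Rule 3 they run the protocol above. Under Rule 1, $B$ announces $\sum_{x\in X}\beta(x)$ and $A$ answers $\sum_{x\in H}\beta'(x)$.

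The total length is at most $\log q+O(1)$. Under Rules 1 and 2, the hands that $B$ considers possible form a transversal family, so he learns at least $a-d\ge k$ cards.

Now condition on $Z$, on $y\in H$ and on the undealt cards. As in Lemma 11, the types of the other $a-1$ cards of $H$ are independent and uniform, up to a factor $1+o(1)$. The probabilities for Rule 2 are unchanged. Rule 1 produces each triple in $\Pi\times\mathbb Z_q\times\mathbb Z_{q'}$ with probability (6) divided by $q'$. Rule 3 has probability at most $q^{-2}$. After averaging over the undealt cards, Lemma 1 applies. ∎

## 9 Conclusions

When $a,c,r$ are fixed, the cost of partial information falls in steps of width $c+r$ cards. Each step applies one logarithm, and interaction applies one more. If the whole deck is dealt, then a safe single announcement, whenever one exists for large decks, is asymptotically as short as an unrestricted one.

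Several questions remain. For $j\ge1$ we determine the number of bits asymptotically, but our bounds on the number of messages differ by a factor $L_{j+1}$. Corollary 1 closes this gap for $k=d=1$ and $a\ge3$. For $j=0$ we have not determined the cost of $\varepsilon$-security with a single announcement. Also for $j=0$, Theorem 2 leaves safety open when $c\le a-2<c+r$. Finally, it would be interesting to have a version of Theorem 3 in which $d$ and $u$ may grow.

## Appendix A. Related work

### A.1 Russian cards

The model and the coloring formulation are those of [18]. Minimal information is studied further in [15]. The case $k=a$ is the classical problem. For $r=0$ and $a>c$, Swanson and Stinson [20] prove that it needs at least $\binom{n-a+c}{c}$ messages. So the case $k=a$ of Theorem 1 is not new: its order follows from [18, 20].

### A.2 Hypergraph Ramsey numbers

Trading one unit of uniformity for one exponential is the idea of the Erdős–Hajnal stepping-up lemma [7]. That construction records the coordinates at which consecutive elements first differ. Several pairs may yield the same coordinate. Pivots are always distinct, and any $t$ of them split a hand into at least $t+1$ parts. This is what Lemma 8 uses.

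Without safety, some cases of Theorem 1 follow from earlier work. The case $k=d=1$ is the multicolor Ramsey problem for complete $a$-graphs on $a+1$ vertices, whose tower height was found in [2]. The upper bound for $j=1$ is the usual covering by complete $a$-partite hypergraphs, also in [2]. Bradač, Fox and Sudakov [3] determined the tower height for every fixed 3-graph. For $d=1$ and any $k$, the number of logarithms can also be obtained from colorings of shift graphs [6]. We know of no earlier result that gives the correct height for general $d\ge2$ and $j\ge2$.

Labeling a set by the colors of all its windows, as in Section 7, is an idea used by Pudlák and Rödl [17] with shift graph colorings.

### A.3 Distributed computing and communication

Repeatedly shrinking a set of names from $n$ to $O(\log n)$ is familiar from Cole and Vishkin [4]. Haramaty and Sudan [13] use color reduction of this kind for deterministic compression.

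The receiver-first hashing protocol and the exponential simulation in Section 8 are due to Orlitsky [16]. They give Theorem 4 for $k=a$ without security.

## Appendix B. Two remaining cases of security

Both protocols below are chosen at random and then fixed, so they are deterministic. Throughout, $\delta>0$ is a constant that is small in terms of $a$ and $\varepsilon$.

**Lemma 12.** *If $d=a-1$, then for large $n$ there is a $1$-informative, $\varepsilon$-secure protocol with $O(\log n)$ messages.*

*Proof.* Put $\theta=a!/a^a$. Choose independent uniform maps $h_1,\dots,h_T:D\to[a]$, where $T=\Theta(\log n)$ has a large enough constant. By Chernoff's bound and a union bound, we may fix them with two properties. Every fiber has $(1\pm\delta)n/a$ cards, and on every hand the number of injective maps is $(1\pm\delta)\theta T$.

Independently for each hand, choose its message uniformly among the indices of its injective maps. Every monochromatic family is transversal, so the protocol is $1$-informative by (2).

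Fix $Z$, $y\notin Z$ and $t$. The number of hands with message $t$ that contain $y$ and avoid $Z$ is a sum of independent indicators. Its mean is
$$(1\pm O(\delta))\frac{(n/a)^{a-1}}{\theta T}=\Omega(n/\log n).$$
There are at most $n^{c+1}T$ such sums. By Chernoff's bound, with positive probability all are within a factor $1\pm\delta$ of their means. Lemma 1 then applies. ∎

**Lemma 13.** *If $d\le a-2$, then for large $n$ there is an $\varepsilon$-secure interactive protocol of $L_2+O(1)$ bits in which $B$ learns $H$.*

*Proof.* Put $m=\binom{a+d}{a}$ and $\theta=m!/m^m$. Choose independent uniform maps $h_1,\dots,h_T:\mathscr P_a(D)\to[m]$. Say that $t$ *suits* $X$ if $h_t$ is injective on $\mathscr P_a(X)$. For $T=\Theta(\log n)$ with a large enough constant, with high probability every $X$ is suited by $(1\pm\delta)\theta T$ indices.

Fix $Z$ and $y\notin Z$. Let $N$ be the number of deals in which $C$ holds $Z$ and $y\in H$. This number does not depend on $y$, and $N=\Omega(n)$. For $t\in[T]$ and $v\in[m]$, let $W$ count those deals in which $t$ suits $X$ and $h_t(H)=v$. Then $\mathbb EW=\theta N/m$.

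Changing one value $h_t(H')$ changes $W$ by at most $N_{H'}$, the number of the $N$ deals with $H'\subseteq X$. We have $\sum_{H'}N_{H'}=mN$. Since $c+1<a$, every $H'$ has a card outside $Z\cup\{y\}$, and so $N_{H'}=O(N/n)$. Hence $\sum_{H'}N_{H'}^2=O(N^2/n)$. By the bounded differences inequality, $W=(1\pm\delta)\theta N/m$ except with probability $e^{-\Omega(n)}$. Fix the maps so that this holds for all $Z,y,t,v$, and so that the estimate of the first paragraph holds for all $X$.

Independently for each $X$, choose a uniform index $t(X)$ that suits it. Player $B$ announces $t(X)$, and $A$ answers $h_{t(X)}(H)$. This takes $L_2+O(1)$ bits and determines $H$.

The deals counted by $W$ have distinct sets $X$, by injectivity. So the number of the $N$ deals with transcript $(t,v)$ is a sum of independent indicators, with mean $(1\pm O(\delta))N/(mT)=\Omega(n/\log n)$. Chernoff's bound, a union bound and Lemma 1 finish the proof as before. ∎
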